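\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Image}{Im}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Role Recovery by the Neighborhood Pattern Similarity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Marchand, Gallivan, Huang and Van Dooren: for an ideal graph with $q$ roles and a minimal role matrix, the rows of a low-rank factor of the neighborhood pattern similarity matrix form exactly $q$ clusters of parallel vectors. The proof keeps the first term of the series that defines the similarity matrix and discards the others. It requires no knowledge of the image, kernel or rank of that matrix, and it also bounds the distance between the clusters from below.
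\end{abstract}

\section{Introduction}

A large directed network can often be summarized by sorting its nodes into a few groups and recording which groups point to which. Communities are one summary of this kind, and bipartite and cyclic structures are others. The groups are called roles, and finding them is the role extraction problem~\cite{RW}. Indirect methods for this problem first compute a similarity score for each pair of nodes and then cluster the nodes according to these scores.

Browet and Van Dooren~\cite{BVD} based such a method on the neighborhood pattern similarity measure. They gave a low-rank algorithm for it and observed experimentally that it recovers planted roles. Cheng, Laurent and Van Dooren~\cite{CLVD} clustered the rows of the low-rank factor directly, and argued informally that the parents and children of the nodes already carry the information needed.

Marchand, Gallivan, Huang and Van Dooren~\cite{MGHVD} justified the method for ideal graphs, in which nodes with the same role have the same parents and children. Their main result, Theorem~3.2, says that the rows of the factor form one cluster of parallel vectors per role, even when there are more roles than the rank of the similarity matrix. (We refer throughout to the arXiv version of~\cite{MGHVD}.) Their proof is elementary, but it has several stages. It determines the image of every iterate of the similarity recurrence, with a separate argument for the limit. It then compresses the iterates to one row and column per role, derives a second recurrence for the compressed matrices, determines their image too, and finally passes from the image to the kernel. Barbarino, Noferini and Van Dooren~\cite[Theorem~2]{BNVD} quote the result as the starting point of their analysis of stochastic block models. We know of no other proof.

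In this paper, we show that these stages can all be omitted. The similarity matrix is a sum of positive semi-definite terms. The first term already separates the roles, and adding positive semi-definite terms cannot undo a separation. The inequality behind this is known: it is used in~\cite{MGHVD} to keep the rank from dropping in the limit, and in~\cite{BNVD} to bound eigenvalues. Our observation is that it proves the clustering theorem directly, in a quantitative form, for the iterates and their limit at once. Afterwards, we recover the rank statements of~\cite{MGHVD} and show that the separation survives small perturbations of the graph.

\section{Role Extraction Problem}

In this section, we recall the definitions of~\cite{MGHVD}. All matrices are real, and $\|\cdot\|$ denotes the Euclidean or the spectral norm. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semi-definite. This implies $CMC^T\succeq CM'C^T$ for every $C$ of compatible size.

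\subsection{Ideal Graphs and Minimal Role Matrices}

Let $\sigma$ assign one of $q$ roles to each of $n$ nodes. Let $n_a\ge1$ be the number of nodes with role $a$, and let $n_{\min}:=\min_a n_a$. The membership matrix $Y\in\{0,1\}^{n\times q}$ has $Y_{ia}=1$ exactly when $\sigma(i)=a$; it is written $PZ$ in~\cite{MGHVD}. We put
\[
D:=Y^TY=\diag(n_1,\ldots,n_q),\qquad L:=D^{-1}Y^T,\qquad\text{so that}\quad LY=I_q .
\]

\begin{definition}\label{def:min}
A graph is \textbf{ideal}, with $q\times q$ role matrix $B$, if its adjacency matrix is $A=YBY^T$. The role matrix is \textbf{minimal} if the rows of $[B~B^T]$ are nonzero and pairwise linearly independent, that is, if
\begin{equation}\label{eq:min}
x^T[B~B^T]\neq0\quad\text{for every $x\in\mathbb{R}^q$ with one or two nonzero entries.}
\end{equation}
\end{definition}

For $q\ge2$, pairwise independent rows are automatically nonzero. For $q=1$, the condition is the exclusion of isolated nodes assumed in~\cite{MGHVD}. That paper also takes the graph to be connected and unweighted. Neither assumption is needed in Section~\ref{sec:ideal}.

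\subsection{The Similarity Matrices}

For an $n\times n$ matrix $A$, let $\Gamma_A[M]:=AMA^T+A^TMA$. The common targets of neighborhood patterns of length $\ell$ are counted by the matrices
\begin{equation}\label{eq:N}
N_0:=I_n,\qquad N_\ell:=\Gamma_A[N_{\ell-1}]=AN_{\ell-1}A^T+A^TN_{\ell-1}A\quad(\ell\ge1).
\end{equation}
Given $\beta\in\mathbb{R}$, the similarity matrices are
\begin{equation}\label{eq:S}
S_k:=\sum_{\ell=1}^{k}\beta^{2(\ell-1)}N_\ell,\qquad 1\le k\le\infty .
\end{equation}
Since $\Gamma_A$ is linear, these are the iterates $S_1=\Gamma_A[I_n]$, $S_{k+1}=\Gamma_A[I_n+\beta^2S_k]$ of~\cite{BVD,MGHVD} and their limit. When $k=\infty$, we assume that the series converges. This holds under the condition $\beta^2\rho(A\otimes A+A^T\otimes A^T)<1$ of~\cite{MGHVD}, which says that $\beta^2\Gamma_A$ has spectral radius less than one.

By induction in~\eqref{eq:N}, every $N_\ell$ is positive semi-definite. Keeping only the first term of~\eqref{eq:S} therefore gives
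\begin{equation}\label{eq:first}
S_k\succeq AA^T+A^TA,\qquad 1\le k\le\infty .
\end{equation}
For an ideal graph, the compressed similarity matrix of~\cite{MGHVD} is the $q\times q$ matrix of block averages
\[
\hat S_k:=LS_kL^T\succeq0 .
\]

\section{Analysis of the Ideal Graph Case}\label{sec:ideal}

In this section, we first prove the clustering theorem. We then treat other factors of $S_k$ and its rank, which play no part in that proof.

\subsection{Recovery of the Roles}

The following statement is~\cite[Theorem~3.2]{MGHVD}, with the bound~\eqref{eq:sep} added.

\begin{theorem}\label{thm:main}
Suppose that $A=YBY^T$ with $B$ minimal, that $1\le k\le\infty$, and that $\hat S_k=V_kV_k^T$ is any factorization, for instance one with $\rank\hat S_k$ columns. Then $S_k=(YV_k)(YV_k)^T$ and
\begin{equation}\label{eq:sep}
\|x^TV_k\|^2\ \ge\ n_{\min}\,\bigl\|x^T[B~B^T]\bigr\|^2\qquad\text{for all }x\in\mathbb{R}^q .
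\end{equation}
The rows of $YV_k$ are nonzero. Two of them are equal if their nodes have the same role, and linearly independent otherwise. In particular, they form exactly $q$ clusters of parallel vectors, and these clusters are the roles.
\end{theorem}

\begin{proof}
Both $A=YBY^T$ and $A^T=YB^TY^T$ begin with $Y$ and end with $Y^T$. By~\eqref{eq:N}, every term of~\eqref{eq:S} thus lies in the closed subspace of matrices $YMY^T$, and so does $S_k$. Since $LY=I_q$, the middle factor of $S_k$ is $LS_kL^T=V_kV_k^T$. This is the stated factorization.

Next, $LA=BY^T$ and $LA^T=B^TY^T$, so~\eqref{eq:first} gives
\[
V_kV_k^T=LS_kL^T\ \succeq\ L(AA^T+A^TA)L^T=BDB^T+B^TDB\ \succeq\ n_{\min}(BB^T+B^TB),
\]
which is~\eqref{eq:sep}. By~\eqref{eq:min}, the right-hand side of~\eqref{eq:sep} is positive whenever $x$ has one or two nonzero entries. Hence the $q$ rows of $V_k$ are nonzero and pairwise independent. Row $i$ of $YV_k$ is row $\sigma(i)$ of $V_k$, which completes the proof.
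\end{proof}

\begin{remark}
The bound~\eqref{eq:sep} does not depend on $k$ or $\beta$. It is an equality when $k=1$ and all roles have the same size. If $B$ is a $\{0,1\}$-matrix, taking for $x$ a difference of two coordinate vectors shows that distinct clusters are at distance at least $\sqrt{n_{\min}}$. \hfill$\Box$
\end{remark}

\begin{remark}
The proof applies to every symmetric matrix $S=YMY^T$ with $S\succeq AA^T+A^TA$. The identity $\Image S=\Image[A~A^T]$, on which the argument of~\cite{MGHVD} rests, can fail for such matrices. Take $Y=I_3$ and the following role matrix from~\cite{MGHVD}:
\[
B=\begin{bmatrix}0&0&0\\1&0&1\\1&0&1\end{bmatrix},\qquad
S_1=\begin{bmatrix}2&0&2\\0&2&2\\2&2&4\end{bmatrix}.
\]
Then $[A~A^T]$ has rank $2$. Adding $1$ to every entry of $S_1$ gives a matrix $S$ of rank $3$, to which the proof above applies unchanged. \hfill$\Box$
\end{remark}

\subsection{Other Factors and the Rank}

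In practice $Y$ is unknown, and one factors $S_k$ itself or computes its eigenvectors. The eigenvector form of the theorem is the one quoted in~\cite{BNVD}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, its conclusions about the rows of $YV_k$ hold for every $X$ with $XX^T=S_k$. They also hold for the matrix $U$ of a reduced eigendecomposition $S_k=U\Lambda U^T$.
\end{corollary}

\begin{proof}
We have $\|w^TX\|^2=w^TS_kw=\|w^TYV_k\|^2$ for all $w\in\mathbb{R}^n$, so the rows of $X$ and of $YV_k$ satisfy the same linear relations. For the second claim, take $X=U\Lambda^{1/2}$ and note that $\Lambda^{1/2}$ is invertible.
\end{proof}

For completeness, we also derive Theorem~3.1 and Corollaries~3.1 and~3.2 of~\cite{MGHVD}.

\begin{corollary}
For every square matrix $A$ and $1\le k\le\infty$, we have $\Image S_k=\Image[A~A^T]$. Under the assumptions of Theorem~\ref{thm:main}, moreover,
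\[
\Image S_k=\Image Y\hat S_k=\Image Y[B~B^T],\qquad \Image\hat S_k=\Image[B~B^T],
\]
and $\rank S_k=\rank\hat S_k=\rank[B~B^T]\le q$.
\end{corollary}

\begin{proof}
If $S_kw=0$, then~\eqref{eq:first} gives $A^Tw=Aw=0$. Conversely, these two equations give $N_\ell w=0$ for all $\ell\ge1$, and so $S_kw=0$. Taking orthogonal complements proves the first claim. In the ideal case, $Y^T$ is surjective. Hence $S_k=Y\hat S_kY^T$ has the same image as $Y\hat S_k$, and $[A~A^T]=Y[BY^T~B^TY^T]$ has the same image as $Y[B~B^T]$. The remaining claims follow because $Y$ is injective.
\end{proof}

\section{Perturbation Analysis}

Changing a single edge can change the image of $S_k$, but an inequality such as~\eqref{eq:first} still controls distances. In this section, we use it for unweighted graphs that are close to an ideal one. The upper bound below is a geometric series estimate of the kind used in~\cite{BNVD}.

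\begin{theorem}\label{thm:pert}
Let $A=YBY^T+\Delta$, where $A$ and $B$ are $\{0,1\}$-matrices, $B$ is minimal, and each row of $[\Delta~\Delta^T]$ has at most $m$ nonzero entries. Assume that $\gamma:=\beta^2\|AA^T+A^TA\|<1$. Let $1\le k\le\infty$, let $S_k=XX^T$ be the similarity matrix of $A$, and let $x_1,\ldots,x_n$ be the rows of $X$. Then
\[
\|x_i-x_j\|^2\le\frac{2m}{1-\gamma}\quad\text{if }\sigma(i)=\sigma(j),\qquad
\|x_i-x_j\|^2\ge n_{\min}-2m\quad\text{if }\sigma(i)\ne\sigma(j).
\]
\end{theorem}

\begin{proof}
Applying $\Gamma_A$ repeatedly to $N_1\preceq\|N_1\|N_0$ gives $N_{\ell+1}\preceq\|N_1\|N_\ell$. Hence the series~\eqref{eq:S} converges and
\[
N_1\preceq S_k\preceq(1-\gamma)^{-1}N_1 .
\]
Evaluating these quadratic forms at the difference of the $i$-th and $j$-th coordinate vectors gives
\[
h_{ij}\le\|x_i-x_j\|^2\le(1-\gamma)^{-1}h_{ij},
\]
where $h_{ij}$ is the number of positions in which rows $i$ and $j$ of $[A~A^T]$ differ. For $\Delta=0$, this number is zero within a role. It is at least $n_{\min}$ between roles, because the corresponding rows of $[B~B^T]$ differ in some position, and each position is repeated at least $n_{\min}$ times. The perturbation changes $h_{ij}$ by at most $2m$.
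\end{proof}

For example, if $\gamma\le1/2$ and $m<n_{\min}/6$, then two nodes have the same role exactly when $\|x_i-x_j\|^2<2n_{\min}/3$. The quantity $\sqrt{h_{ij}}$ is essentially Burt's classical distance between network positions~\cite{Burt}.

\section{Conclusion and Future Work}

We showed that the recovery of the roles of an ideal graph follows from two properties of the similarity matrix: it is constant on blocks, and it dominates $AA^T+A^TA$. The first gives equal rows to nodes with the same role, and the second keeps different roles apart. The resulting proof covers all iterates and their limit, allows real weights in the role matrix, and gives an explicit distance between the clusters.

Theorem~\ref{thm:pert} concerns exact factors, whereas algorithms for large perturbed graphs use truncated ones. The clustering error after truncation is bounded in~\cite{BNVD} for stochastic block models in which $[B~B^T]$ has full row rank. Since~\eqref{eq:sep} requires no such assumption, it may help to extend that analysis to all minimal role matrices.

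\end{document}
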